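# Provable Burer–Monteiro factorization at the optimal rank, under arbitrary convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex problems over positive semidefinite matrices, solved through the factorization $X=UU^\top$. Known global guarantees for general constraints need about $\sqrt{2m}$ columns for $m$ constraints. Below that width, spurious local minima can exist even when the solution has rank one.

We show that the rank of the solution is nevertheless enough. Under strict complementarity, the augmented Lagrangian method of Burer and Monteiro solves semidefinite programs at that width. It does so from every initialization, whichever second-order stationary points its inner solver returns, provided the penalty is *below* an explicit threshold. The theorem extends to general convex objectives and constraints, and the threshold is exactly sharp. With a vanishing regularizer, neither strict complementarity nor strong convexity is needed. For nondegenerate problems, a first-order implementation converges globally at a linear rate.

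## 1 Introduction

The subject of this paper is the problem
$$
p^\star=\min_{X\succeq 0}\; f(X)+h(\mathcal AX). \tag{1}
$$
Here $X$ is a symmetric $n\times n$ matrix, $f$ is smooth and convex, $\mathcal A$ is a linear map into $\mathbb R^m$, and $h$ is closed, proper and convex. Taking $h$ to be an indicator function gives any closed convex constraint $X\in\mathcal C'$. Linear $f$, with $h$ the indicator of a point $b$, gives a semidefinite program (SDP).

The Burer–Monteiro approach [4] substitutes $X=UU^\top$ with $U\in\mathbb R^{n\times r}$. Ideally, the width $r$ equals the rank $r^\star$ of a solution.

Park, Kyrillidis, Bhojanapalli, Caramanis and Sanghavi [21] study this width for strongly convex $f$. Their method, ProjFGD, projects each gradient step onto a convex set of factors. Their analysis is local and requires the projection to be a scaling, as it is for the trace constraint. They ask for a theory that covers general convex sets.

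Global results face a further obstacle. For SDPs, excluding spurious solutions in general takes $r\approx\sqrt{2m}$, even if $r^\star=1$ [3, 24].

**Our approach.** We make no attempt to exclude spurious minima. We handle the constraint with a multiplier and show that *every* second-order stationary point of the factored augmented Lagrangian gives a useful multiplier update, however poor that point is as a minimizer. This requires a small penalty. Large penalties and exact projection can both make spurious points stable.

**Contributions.**

- We prove global convergence at every width $r\ge r^\star$ when the penalty is below an explicit threshold (Theorem 3.2). This covers all strictly complementary SDPs. It also covers the problem of [21] with any convex constraint and any condition number (Corollary 3.3).
- The threshold is sharp, including its constants (Theorem 3.4).
- With a vanishing regularizer, every instance of (1) that has a Lagrange multiplier is solved at the rank of its least-norm solution (Theorem 3.5).
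- We give a first-order implementation with a global rate, which is linear under nondegeneracy (Theorem 3.6).
- ProjFGD itself does not extend to general convex sets, even locally (Proposition 3.1).

### 1.1 Related work

Burer and Monteiro [5] analyze a variant of their method at width about $\sqrt{2m}$. At widths of this order, second-order points are optimal for generic or randomly perturbed costs [2, 3, 7]. Waldspurger and Waters [24] show that this width is necessary for such statements. For worst-case costs, even $n/2$ columns can fail [20].

Widths proportional to $r^\star$ are known to suffice for well-conditioned objectives that are unconstrained [26] or have a nuclear-norm penalty [18].

For general SDPs, the closest results at widths near $r^\star$ are local. Ding, Lu and Yang [10] analyze the factored augmented Lagrangian subproblem when the multiplier and the factor start near a solution. Garber and Kaplan [11] analyze rank-truncated extragradient steps from a primal–dual warm start. Ding [8] proves growth and error bounds for overparameterized formulations.

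Other methods are global and use little memory, but they let the rank grow, or they aggregate or sketch the primal iterates [9, 12, 19, 25]. Duality for rank-constrained least squares with convex constraints is studied in [13]. What is new here is that the factored method is globally correct at the fixed, minimal width.

We borrow four ideas:

- The monotonicity argument for multipliers is Rockafellar's [22].
- Lemma A.1 is a semidefinite form of an observation of Ha, Liu and Barber [14].
- The second inequality of Lemma 3.7 is a form of the relative concavity bound of Liu and Barber [17].
- Adding a Frobenius regularizer before dual ascent goes back at least to [6].

**Roadmap.** Section 2 fixes notation. Section 3 states the algorithms and guarantees, Section 4 gives applications, and Section 5 discusses limitations. All proofs follow the references.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of vectors, the Frobenius norm of matrices and the induced norm of $\mathcal A$. The spectral norm is $\|\cdot\|_2$, and $\lambda_r(X)$ is the $r$-th largest eigenvalue. As in [21],
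$$\mathrm{Dist}(U,V)=\min_{O^\top O=I}\|U-VO\|.$$
The convergence proofs apply equally to complex Hermitian matrices.

**Assumptions.** The following two conditions hold throughout.

**Assumption 2.1.** The function $f$ is convex with a Lipschitz gradient. For some $0\le\mu\le L$ and all $X,X'\succeq0$ of rank at most $r$,
$$
\tfrac\mu2\|X'-X\|^2\le f(X')-f(X)-\langle\nabla f(X),X'-X\rangle\le\tfrac L2\|X'-X\|^2 .
$$

**Assumption 2.2.** There are a solution $X^\star$ of rank $r^\star$, with $1\le r^\star\le r<n$, and a multiplier $y^\star$. That is, with $z^\star=\mathcal AX^\star$,
$$
y^\star\in\partial h(z^\star),\qquad S^\star:=\nabla f(X^\star)+\mathcal A^*y^\star\succeq0,\qquad S^\star X^\star=0 .
$$

Write $X^\star=U^\star U^{\star\top}$ with $U^\star\in\mathbb R^{n\times r}$. Let $\gamma\ge0$ be the smallest eigenvalue of $S^\star$ on $\ker X^\star$. Strict complementarity means $\gamma>0$. The two constants that govern our results are
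$$
\ell^\star=2\mu\sqrt{\frac r{r^\star}}+\frac{r}{r^\star}\cdot\frac{\gamma}{\|X^\star\|_2},
\qquad
a=\max_{\substack{\|u\|=\|v\|=1\\ u\perp v}}\frac{\|\mathcal A(uv^\top+vu^\top)\|}{\sqrt2}\le\|\mathcal A\| .
$$

**Measuring optimality.** Define the nonnegative quantities
$$
D_f(X)=f(X)-f(X^\star)-\langle\nabla f(X^\star),X-X^\star\rangle,
$$
$$
D_h(z)=h(z)-h(z^\star)-\langle y^\star,z-z^\star\rangle .
$$
For all $X$ and $z$,
$$
f(X)+h(z)+\langle y^\star,\mathcal AX-z\rangle-p^\star=D_f(X)+\langle S^\star,X\rangle+D_h(z). \tag{2}
$$
For a penalty $\rho>0$, set
$$
M(X)=D_f(X)+\tfrac\mu2\|X-X^\star\|^2+\langle S^\star,X\rangle,
$$
$$
N(X,z)=M(X)+D_h(z)+\rho\|\mathcal AX-z\|^2 .
$$
For $X\succeq0$, identity (2) shows that $N$ controls both infeasibility and suboptimality:
$$
\|\mathcal AX-z\|\le\sqrt{N/\rho},\qquad |f(X)+h(z)-p^\star|\le N+\|y^\star\|\sqrt{N/\rho}. \tag{3}
$$

Two further conditions are used only where stated.

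- **(G) Growth.** For every $B$ there is $K_B$ such that $\mathrm{Dist}(U,U^\star)^2\le K_BN(UU^\top,z)$ whenever $N(UU^\top,z)\le B$.
- **(Q) Qualification.** For some $\sigma>0$, we have $\|(\mathcal A^*w)U^\star\|\ge\sigma\|w\|$ for all $w$.

**Lemma 2.3.** Condition (G) holds if $\mu>0$ and $r=r^\star$. For an SDP with $\gamma>0$ and any $r\ge r^\star$, (G) holds if the solution is unique, and (Q) holds if the multiplier is unique.

## 3 The factored method of multipliers

The augmented Lagrangian of (1) is
$$
\mathcal L_\rho(X,y)=f(X)+\min_z\Big\{h(z)+\langle y,\mathcal AX-z\rangle+\tfrac\rho2\|\mathcal AX-z\|^2\Big\}.
$$
Given $(X,y)$, let $z$ be the minimizer, and put
$$
\hat y=y+\rho(\mathcal AX-z),\qquad S=\nabla f(X)+\mathcal A^*\hat y. \tag{4}
$$
When $h$ is the indicator of a set, $z$ is the projection of $\mathcal AX+y/\rho$ onto that set.

Standard properties of the Moreau envelope give $\hat y\in\partial h(z)$ and $S=\nabla_X\mathcal L_\rho(X,y)$. They also give, for $X,X'\succeq0$ of rank at most $r$,
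$$
\mathcal L_\rho(X',y)\le\mathcal L_\rho(X,y)+\langle S,X'-X\rangle+\tfrac L2\|X'-X\|^2+\tfrac\rho2\|\mathcal A(X'-X)\|^2. \tag{5}
$$

Call $U$ *second-order stationary* for a differentiable function $\varphi$ if $\nabla\varphi(U)=0$ and
$$\limsup_{s\to0}\frac{\varphi(U+s\Delta)-\varphi(U)}{s^2}\ge0\quad\text{for every }\Delta.$$
Every local minimizer qualifies. For twice differentiable $\varphi$, this is the usual notion.

> **Algorithm 1.** Choose $\rho>0$ and any $y_0$. For $t=1,2,\dots$:
>
> 1. Let $U_t\in\mathbb R^{n\times r}$ be **any** second-order stationary point of $U\mapsto\mathcal L_\rho(UU^\top,y_{t-1})$.
> 2. Set $X_t=U_tU_t^\top$. Let $(z_t,y_t)$ be the pair $(z,\hat y)$ of (4) at $(X_t,y_{t-1})$.

For SDPs this is the scheme of [4], with the penalty held fixed. Nothing requires $X_t$ to solve the convex subproblem, whose solution may have high rank.

### 3.1 Why projecting the factor is not enough

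ProjFGD iterates $U\leftarrow\Pi_{\mathcal C}\big(U-\eta\nabla f(UU^\top)U\big)$. It can fail under very favorable conditions.

**Proposition 3.1.** There are instances with $f(X)=\frac12\|X-Y\|^2$, a closed convex set $\mathcal C'$, a rank-one solution, and a compact convex factor set $\mathcal C=\{U:UU^\top\in\mathcal C'\}$, that have either of the following properties.

1. For any prescribed $r$, with $n=r+1$, the factored problem has a non-global local minimum.
2. For $r=1$ and $n=2$, suboptimal points that are fixed by ProjFGD for every step size accumulate at $U^\star$.

### 3.2 Theoretical guarantees

**Theorem 3.2 (Global convergence).** Suppose that
$$
\ell:=L+\rho a^2<\ell^\star, \tag{6}
$$
and let $\theta=1-\ell/\ell^\star$. Every run of Algorithm 1 satisfies
$$
\|y_t-y^\star\|^2\le\|y_{t-1}-y^\star\|^2-\theta\rho\,N(X_t,z_t)\qquad\text{for all }t\ge1. \tag{7}
$$
Consequently:

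1. We have $\sum_tN(X_t,z_t)\le\|y_0-y^\star\|^2/(\theta\rho)$. Hence $\mathcal AX_t-z_t\to0$ and $f(X_t)+h(z_t)\to p^\star$.
2. If $\mu>0$, then $X_t\to X^\star$. If the solution set is bounded, the distance from $X_t$ to it tends to zero. In both cases, Step 1 always has a solution.
3. Under (G) and (Q), both $\|y_t-y^\star\|$ and $\mathrm{Dist}(U_t,U^\star)$ converge to zero linearly.

An ill-conditioned objective can be moved into $h$. This answers the question of [21] for every convex constraint.

**Corollary 3.3.** Let $F$ be $\mu$-strongly convex with $\mu>0$, and let $\mathcal C'$ be closed and convex. Write the minimization of $F$ over $\{X\succeq0\}\cap\mathcal C'$ in the form (1), with
$$
f=\tfrac\mu2\|\cdot\|^2,\qquad \mathcal AX=(X,X),\qquad h(Z_1,Z_2)=F(Z_1)-\tfrac\mu2\|Z_1\|^2+\iota_{\mathcal C'}(Z_2),
$$
where $\iota$ denotes the indicator function. Under Assumption 2.2, for $\rho=\mu/4$ and any $r\ge r^\star$, every run satisfies
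$$
\sum_{t\ge1}\|U_tU_t^\top-X^\star\|^2\le16\,\|y_0-y^\star\|^2/\mu^2 .
$$

Condition (6) cannot be relaxed.

**Theorem 3.4 (Sharpness).** Prescribe $1\le r^\star\le r$, $0\le\mu\le L$, $\gamma\ge0$ and $\|X^\star\|_2>0$, with $\mu+\gamma>0$. Let $\rho>0$ satisfy $L+\rho\ge\ell^\star$. Then there is an instance with these parameters, with $a=1$, affine constraints and a unique solution, on which a run of Algorithm 1 stays forever at a feasible suboptimal point. If $L+\rho>\ell^\star$, that point is a local minimizer in Step 1.

The next result covers $\mu=\gamma=0$, and its parameters do not depend on the solution. Taking $f$ linear loses no generality, since any convex objective can be placed in $h$.

**Theorem 3.5 (No regularity assumptions).** Let $f$ be linear, let $X^\star$ be the solution of least Frobenius norm, and let $r\ge\operatorname{rank}X^\star$. Fix $c>0$ with $ca^2\le\frac12$. In iteration $t$ of Algorithm 1, add $\frac{\mu_t}2\|X\|^2$ to $f$ and use the penalty $\rho_t=c\mu_t$, where $\mu_t=t^{-1/3}$. Then every run satisfies
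$$
\frac1T\sum_{t=1}^T\|U_tU_t^\top-X^\star\|^2\longrightarrow0 .
$$

**A first-order implementation.** Exact inner solves are unnecessary. In Algorithm 2 and Theorem 3.6, take $\ell=L+\rho\|\mathcal A\|^2$ and $\theta=1-\ell/\ell^\star$.

> **Algorithm 2.** Start from any $(U,y)$ and repeat the following round.
>
> Compute $z,\hat y,S$ from (4) at $(UU^\top,y)$. Let $(\lambda,w)$ be a smallest eigenpair of the $r\times r$ matrix $U^\top U$, with $\|w\|=1$. Set $p=Uw$ and $H=S+\ell(\lambda I+pp^\top)$. Find a unit vector $v$ with $v^\top Hv\le\lambda_{\min}(H)+\eta$.
>
> - *Curvature step.* If $v^\top Hv\le-\eta$, replace $U$ by whichever of $U\pm\sqrt{\eta/\ell}\,vw^\top$ has the smaller $\mathcal L_\rho$.
> - *Gradient step.* Otherwise, if $\|SU\|^2>\eta\rho\|\mathcal A(UU^\top)-z\|^2$, replace $U$ by $U-\eta SU$.
> - *Multiplier step.* Otherwise, replace $y$ by $\hat y$.

The vector $v$ is needed only to the fixed accuracy $\eta$. Randomized Lanczos finds it with probability $1-\zeta$ using $O\big((1+\sqrt{\|H\|_2/\eta})\log(n/\zeta)\big)$ matrix–vector products [16].

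Define the potential
$$
\Psi(U,y)=\mathcal L_\rho(UU^\top,y)-p^\star+\tfrac2\rho\|y-y^\star\|^2,
$$
and let $\Psi_0$ be its initial value.

**Theorem 3.6 (Global rate).** Assume $0<\ell<\ell^\star$ and (G). Let $\Lambda\ge2$ bound each of
$$
\mathrm{Lip}(\nabla f),\quad L,\quad \|\mathcal A\|,\quad \rho,\quad 1/\rho,\quad 1/\theta,\quad \|U^\star\|,\quad \|S^\star\|_2,\quad \Psi_0,\quad K_{4\Psi_0}.
$$
There is an absolute constant $c_0$ such that, for $0<\eta\le\Lambda^{-c_0}$, the iterates of Algorithm 2 satisfy
$$\sum_t\mathrm{Dist}(U_t,U^\star)^4\le\Lambda^{c_0}/\eta^2.$$
If (Q) also holds and $\Lambda\ge1/\sigma$, then
$$
\mathrm{Dist}(U_t,U^\star)^2\le\Lambda^{c_0}\big(1-\eta^2\Lambda^{-c_0}\big)^t\qquad\text{for all }t\ge0 .
$$

**Key lemma.** At a minimizer of the convex subproblem, $SX=0$ and $S\succeq0$. At a second-order stationary point of the factored subproblem, we only have (Lemma A.1)
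$$
SX=0,\qquad S\succeq-\ell\,\lambda_r(X)\,I. \tag{8}
$$
The following lemma shows that the resulting error is always covered by the optimality measure $M(X)$.

**Lemma 3.7.** Let $X\succeq0$ have rank at most $r$. Let $\lambda=\lambda_r(X)$, let $P$ be the orthogonal projector onto $\ker X$, and let $\tau=\operatorname{tr}(PX^\star)$. Then
$$
\langle S^\star,X\rangle\ge\frac r{r^\star}\cdot\frac{\gamma}{\|X^\star\|_2}\,\lambda\tau,
\qquad
\|X-X^\star\|^2\ge2\sqrt{\frac r{r^\star}}\,\lambda\tau. \tag{9}
$$
In particular, $\ell^\star\lambda\tau\le M(X)$. If $S$ satisfies (8), then $\langle S,X-X^\star\rangle\le\ell\lambda\tau$.

### 3.3 Main differences with [21]

The descent lemma of [21] tracks the distance between factors, so it needs a good starting point. Inequality (7) tracks the distance between multipliers and holds everywhere.

Our threshold also explains why the trace ball is special. The matrices $uv^\top+vu^\top$ with $u\perp v$ span the traceless matrices. Hence $a=0$ exactly when $\mathcal AX$ depends only on $\operatorname{tr}X$. This is the only case in which (6) permits $\rho\to\infty$, the limit in which the constraint is enforced exactly.

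## 4 Applications

### 4.1 Semidefinite programming

Here $\mu=L=0$. Algorithm 1 solves a strictly complementary SDP at any width $r\ge r^\star$ as soon as
$$
\rho\,a^2<\frac r{r^\star}\cdot\frac\gamma{\|X^\star\|_2}.
$$
The width is thus independent of the number of constraints, and extra columns buy a proportionally larger admissible penalty. Strict complementarity and uniqueness of the primal and dual solutions are generic properties [1]. When they hold, Lemma 2.3 makes the convergence of both algorithms linear.

For the Max-Cut relaxation, $a\le1$. If the relaxation has a strictly complementary rank-one solution, a *single column* and any $\rho<\gamma/n$ suffice. At that width, the feasible factors form the discrete set $\{\pm1\}^n$, and every one of them is a local minimum of the constrained problem.

### 4.2 Quantum state tomography

Take $f(X)=\frac12\|\mathcal MX-b\|^2$ with the constraint $\operatorname{tr}X\le1$, and suppose the convex estimator has rank $r$. Then $a=0$ and (Q) is automatic. If $\mathcal M$ has rank-$2r$ restricted isometry constant below $1/3$, then $L<2\mu$. Algorithm 1 therefore converges globally and linearly for every $\rho$.

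The isometry assumption can be dropped by moving the loss into $h$. Theorem 3.5 then recovers, at width $r$, every rank-$r$ state that is the only feasible matrix consistent with its noiseless data. Such measurement schemes are studied in [15]. The iterates occupy $O(nr+m)$ memory.

### 4.3 Sparse phase retrieval

The lifted problem has the entrywise constraint $\|X\|_1\le\beta$, which [21] replaces by a constraint on the factor. We keep the original constraint by taking $\mathcal AX=(\mathcal MX,X)$ and placing both the loss and the $\ell_1$ ball in $h$. Whenever the convex problem has a unique solution and it has rank one, Theorem 3.5 recovers it with one column. In this application the multiplier contains an $n\times n$ block.

## 5 Discussion

Spurious minima limit methods that enforce the constraints tightly, but they do not force a larger width. With a small penalty, the rank of the solution suffices.

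The results have limitations. A small penalty slows the multiplier, and we make no claim about practical running times. Theorem 3.5 gives no rate. The linear rates require (Q), which forces $m\le nr^\star$, and it is open whether they persist when the multiplier is not unique.

## A Proofs of global convergence

We abbreviate $E=\|X-X^\star\|$ and $R=\rho\|\mathcal AX-z\|^2$. We omit the arguments of $M$, $N$ and $D_h$ when they are clear.

### A.1 Two auxiliary lemmas

**Lemma A.1.** If $U$ is second-order stationary for $U\mapsto\mathcal L_\rho(UU^\top,y)$, then $X=UU^\top$ and $S$ satisfy (8) with $\ell=L+\rho a^2$.

*Proof.* The gradient is $2SU$, so $SU=0$. It remains to bound $S$ on $\ker X$.

Let $w$ be a unit eigenvector of $U^\top U$ for its smallest eigenvalue $\lambda=\lambda_r(X)$. Put $p=Uw$, so that $\|p\|^2=\lambda$. Replacing $U$ by $U+svw^\top$ changes $X$ by
$$
s(pv^\top+vp^\top)+s^2vv^\top. \tag{10}
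$$
If $v\in\ker X$ is a unit vector, then $v\perp p$. By (5), the objective changes by at most
$$s^2\big(v^\top Sv+L\lambda+\rho a^2\lambda\big)+O(|s|^3).$$
Second-order stationarity makes the coefficient of $s^2$ nonnegative. ∎

**Lemma A.2.** For any $y$ and any $X\succeq0$ of rank at most $r$,
$$
\|\hat y-y^\star\|^2-\|y-y^\star\|^2=2\rho\langle\hat y-y^\star,\mathcal AX-z\rangle-\rho R, \tag{11}
$$
$$
\langle\hat y-y^\star,\mathcal AX-z\rangle\le\langle S,X-X^\star\rangle-M-D_h. \tag{12}
$$

*Proof.* Identity (11) follows from $\hat y-y=\rho(\mathcal AX-z)$.

Since $\hat y\in\partial h(z)$, we have $\langle\hat y-y^\star,z-z^\star\rangle\ge D_h$. Therefore
$$
\langle\hat y-y^\star,\mathcal AX-z\rangle\le\langle\mathcal A^*(\hat y-y^\star),X-X^\star\rangle-D_h. \tag{13}
$$
Substitute $\mathcal A^*(\hat y-y^\star)=S-S^\star-\big(\nabla f(X)-\nabla f(X^\star)\big)$. Inequality (12) then follows from $\langle S^\star,X^\star\rangle=0$ and
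$$\langle\nabla f(X)-\nabla f(X^\star),X-X^\star\rangle\ge D_f(X)+\tfrac\mu2E^2,$$
which is the lower bound of Assumption 2.1 with $X'=X^\star$. ∎

### A.2 Proof of Lemma 3.7

For (9) we may assume $\lambda>0$. Then $X$ has rank $r$ and $X\succeq\lambda(I-P)$.

*First inequality.* Let $Q$ be the orthogonal projector onto the range of $X^\star$, and put $s=\operatorname{tr}(PQ)\in[0,r^\star]$. Then $\tau\le\|X^\star\|_2\,s$. Since $S^\star\succeq\gamma(I-Q)$,
$$
\langle S^\star,X\rangle\ge\gamma\lambda\operatorname{tr}\big((I-Q)(I-P)\big)=\gamma\lambda\,(r-r^\star+s)\ge\gamma\lambda\,\frac r{r^\star}\,s .
$$

*Second inequality.* Put $\beta=\lambda\sqrt{r/r^\star}\ge\lambda$ and $Z=X+\beta P$. Then $Z\succeq\lambda(I-P)+\beta P$, and the matrix on the right has all its eigenvalues in $[0,\beta]$. The Eckart–Young theorem and monotonicity of eigenvalues give
$$
\|Z-X^\star\|^2\ge\sum_{i>r^\star}\lambda_i(Z)^2\ge r\lambda^2+(n-r)\beta^2-r^\star\beta^2=(n-r)\beta^2 .
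$$
The left side equals $E^2-2\beta\tau+(n-r)\beta^2$. Hence $E^2\ge2\beta\tau$.

*Consequences.* Because $M\ge\mu E^2+\langle S^\star,X\rangle$, the two inequalities give $M\ge\ell^\star\lambda\tau$. If $S$ satisfies (8), then $S=PSP$, and so
$$\langle S,X-X^\star\rangle=-\langle S,PX^\star P\rangle\le\ell\lambda\tau. \qquad ∎$$

### A.3 Proof of Theorem 3.2

Lemmas A.1 and 3.7 give $\langle S,X_t-X^\star\rangle\le(1-\theta)M$. By (11) and (12),
$$
\|y_t-y^\star\|^2-\|y_{t-1}-y^\star\|^2\le-\rho\,(2\theta M+2D_h+R)\le-\theta\rho N .
$$
This is (7).

*Part 1.* Sum (7) over $t$ and apply (3).

*Part 2.* If $\mu>0$, use $N\ge\mu E^2$. For a bounded solution set, consider $\phi(X)=\mathcal L_\rho(X,y^\star)-p^\star$. By (2),
$$
\phi(X)=\min_z\Big\{D_f(X)+\langle S^\star,X\rangle+D_h(z)+\tfrac\rho2\|\mathcal AX-z\|^2\Big\}.
$$
This function is continuous and convex. On the positive semidefinite cone, it is nonnegative and vanishes exactly on the solution set. Its sublevel sets in the cone are therefore bounded. Since $\phi(X_t)\le N(X_t,z_t)\to0$, the sequence $X_t$ is bounded and all its cluster points are solutions.

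For existence in Step 1, identity (2) gives
$$
\mathcal L_\rho(X,y)-p^\star=D_f(X)+\langle S^\star,X\rangle+D_h+\tfrac12R+\langle y-y^\star,\mathcal AX-z\rangle. \tag{14}
$$
The last term has absolute value at most $R/4+\|y-y^\star\|^2/\rho$. Thus
$$\mathcal L_\rho(X,y)-p^\star\ge\tfrac12\phi(X)-\|y-y^\star\|^2/\rho.$$
In both cases $\phi(UU^\top)$ is coercive in $U$, so the subproblem has a minimizer.

*Part 3.* By (7), the sequences $y_t$ and $N(X_t,z_t)$ are bounded. By (G), so are $U_t$ and the corresponding matrices $S$. Rotate $U^\star$ to be closest to the current $U$. Since $S^\star U^\star=0$,
$$
\big(\mathcal A^*(\hat y-y^\star)\big)U^\star=SU+S(U^\star-U)-\big(\nabla f(X)-\nabla f(X^\star)\big)U^\star. \tag{15}
$$
Here $SU=0$. So (Q) and (G) yield $\|y_t-y^\star\|^2\le K'N(X_t,z_t)$, with $K'$ independent of $t$. Then (7) gives
$$(1+\theta\rho/K')\,\|y_t-y^\star\|^2\le\|y_{t-1}-y^\star\|^2.$$
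Finally, (G) and (7) bound $\mathrm{Dist}(U_t,U^\star)^2$ by a constant multiple of $\|y_{t-1}-y^\star\|^2$. ∎

**Proof of Corollary 3.3.** Here $L=\mu$ and $a^2=2$. So $\ell=3\mu/2$, $\ell^\star\ge2\mu$ and $\theta\ge1/4$. Apply Part 1 of Theorem 3.2 together with $N\ge\mu E^2$. ∎

### A.4 Proof of Theorem 3.5

The unregularized subproblems are bounded below by (14). The regularized ones are therefore coercive and have minimizers. The symbols $S^\star$ and $y^\star$ continue to refer to the unregularized problem.

*One iteration.* Let $S_t=\nabla f+\mu_tX_t+\mathcal A^*y_t$ and $E_t=\|X_t-X^\star\|$. Lemma A.1 applies with $\ell=\mu_t+\rho_ta^2\le\frac32\mu_t$. Lemma 3.7, through the second inequality in (9), gives
$$\langle S_t,X_t-X^\star\rangle\le\tfrac34\mu_tE_t^2.$$
Put $G_t=\langle S^\star,X_t\rangle+D_h(z_t)\ge0$. Insert $\mathcal A^*(y_t-y^\star)=S_t-S^\star-\mu_tX_t$ into (13) and use (11):
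$$
\|y_t-y^\star\|^2-\|y_{t-1}-y^\star\|^2\le-2c\mu_t^2\Big[\tfrac14E_t^2+\langle X^\star,X_t-X^\star\rangle+G_t/\mu_t\Big].
$$

*Averaging.* Let $W_T=\sum_{t\le T}\mu_t^2$, which tends to infinity. Let a bar denote the average over $t\le T$ with weights $\mu_t^2/W_T$. Summing gives
$$
\frac{\|y_T-y^\star\|^2}{2cW_T}+\tfrac14\overline{E^2}+\overline{G/\mu}\;\le\;\langle X^\star,X^\star-\bar X\rangle+\frac{\|y_0-y^\star\|^2}{2cW_T}. \tag{16}
$$
The inner product is at most $\frac18\overline{E^2}+2\|X^\star\|^2$. Hence all three terms on the left are bounded uniformly in $T$. In particular, $\bar X$ is bounded and $\|y_T\|=O(\sqrt{W_T})$.

*Cluster points of $\bar X$ are solutions.* For any fixed $t_0$,
$$\bar G\le W_T^{-1}\sum_{t\le t_0}\mu_t^2G_t+\mu_{t_0}\,\overline{G/\mu}.$$
Letting $T\to\infty$ and then $t_0\to\infty$ shows that $\bar G\to0$. Since $\mu_t$ decreases from $1$, summation by parts gives
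$$
\|\mathcal A\bar X-\bar z\|=\frac1{cW_T}\Big\|\sum_{t\le T}\mu_t(y_t-y_{t-1})\Big\|\le\frac{2\max_{0\le t\le T}\|y_t\|}{cW_T}\longrightarrow0 .
$$
By convexity and lower semicontinuity, every cluster point $X_\infty$ of $\bar X$ satisfies $\langle S^\star,X_\infty\rangle+D_h(\mathcal AX_\infty)\le0$. By (2), it is a solution.

*Conclusion.* As $X^\star$ has least norm in the convex solution set, $\langle X^\star,X^\star-X_\infty\rangle\le0$. So (16) forces $\overline{E^2}\to0$. Finally, $W_T\le3T^{1/3}=3T\mu_T^2$, whence $\frac1T\sum_{t\le T}E_t^2\le3\overline{E^2}$. ∎

### A.5 Proof of Theorem 3.6

Write $A\lesssim B$ if $A\le\Lambda^{k}B$ for an absolute constant $k$. No such constant depends on $\eta$. Put $g=\|SU\|$ and $d=\mathrm{Dist}(U,U^\star)$, and rotate $U^\star$ so that $d=\|U-U^\star\|$. By (14),
$$
\tfrac14N+\tfrac1\rho\|y-y^\star\|^2\le\Psi\le N+\tfrac3\rho\|y-y^\star\|^2. \tag{17}
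$$
We show inductively that $\Psi$ never increases. While $\Psi\le\Psi_0$, inequality (17) and (G) give
$$
d^2\lesssim N\lesssim1,\qquad E\lesssim d,\qquad \|U\|,\ \|\hat y-y^\star\|,\ \|S\|_2,\ g\ \lesssim1 .
$$

**Curvature steps.** Insert (10) into (5), bounding the two quadratic terms together by $\frac\ell2\|X'-X\|^2$. Averaging over $\pm s$ removes the odd powers of $s$. So the better sign changes $\Psi$ by at most $s^2v^\top Hv+\ell s^4/2$. With $s^2=\eta/\ell$, this is at most $-\eta^2/(2\ell)$.

**An inexact key lemma.** In every other round, $H\succeq-2\eta I$. We claim that then
$$
\langle S,X-X^\star\rangle\le(1-\theta)M+\tfrac\theta8N+K_1g^2,\qquad\text{with }K_1\lesssim1. \tag{18}
$$
Fix $\nu>0$, and take $P$ and $\tau$ as in Lemma 3.7.

Suppose first that $\lambda\ge\nu$. Then $\|S(I-P)\|\le g/\sqrt\nu$ and $PSP\succeq-(\ell\lambda+2\eta)P$. Also $\tau=\|P(U^\star-U)\|^2\le d^2$. The decomposition
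$$X-X^\star=-PX^\star P+(I-P)(X-X^\star)+P(X-X^\star)(I-P)$$
and Lemma 3.7 give
$$
\langle S,X-X^\star\rangle\le(1-\theta)M+2\eta d^2+2gE/\sqrt\nu .
$$

Suppose instead that $\lambda<\nu$. Then $S\succeq-2(\ell\nu+\eta)I$. With $\Delta=U^\star-U$,
$$
\langle S,X-X^\star\rangle=-2\langle SU,\Delta\rangle-\langle S,\Delta\Delta^\top\rangle\le2gd+2(\ell\nu+\eta)d^2 .
$$

Choose $\nu$ to be a fixed power of $1/\Lambda$ such that $2(\ell\nu+\eta)d^2\le\theta N/16$ for all $\eta\le\nu$. In both cases, the term linear in $g$ is $\lesssim g\sqrt N$, hence at most $\theta N/16+K_1g^2$. This proves (18). Combining it with (12),
$$
\langle\hat y-y^\star,\mathcal AX-z\rangle\le-\theta M-D_h+\tfrac\theta8N+K_1g^2. \tag{19}
$$

**Multiplier steps.** Keeping the old $z$ in the definition of $\mathcal L_\rho$ shows that $\mathcal L_\rho(X,\hat y)\le\mathcal L_\rho(X,y)+R$. By (11) and (19), the change in $\Psi$ is at most
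$$
-R+4\langle\hat y-y^\star,\mathcal AX-z\rangle\le-\tfrac\theta2N+4K_1g^2 .
$$
In such a round $g^2\le\eta R\le\eta N$. For $\eta\le\Lambda^{-c_0}$, the change is therefore at most $-\frac\theta4N\le-\frac{\eta^2}2(g^2+R)$.

**Gradient steps.** Here $X'-X=-\eta(SX+XS)+\eta^2SXS$. By (5), the change in $\Psi$ is at most
$$
-2\eta g^2+\eta^2\|S\|_2\,g^2+\tfrac\ell2\eta^2g^2\big(2\|U\|+\eta g\big)^2\le-\eta g^2 .
$$
Since $g^2>\eta R$, this is again at most $-\frac{\eta^2}2(g^2+R)$. The induction is complete.

**Rates.** In gradient and multiplier rounds, (19) and $\theta M+D_h\ge\theta(N-R)$ give
$$
N\lesssim g^2+R+\|\hat y-y^\star\|\sqrt R. \tag{20}
$$
Hence $d^4\lesssim N^2\lesssim g^2+R$. In curvature rounds, $d^4\lesssim1$. So every round lowers $\Psi$ by $\gtrsim\eta^2d^4$. As $\Psi\ge0$, summing proves the first claim.

Under (Q), identity (15) gives $\|\hat y-y^\star\|\lesssim g+\sqrt N$. Then (20) and Young's inequality give $N\lesssim g^2+R$. Using $\|y-y^\star\|\le\|\hat y-y^\star\|+\sqrt{\rho R}$ in (17), we obtain $\Psi\lesssim g^2+R$ in gradient and multiplier rounds. In curvature rounds, $\Psi\lesssim1$. So every round lowers $\Psi$ by $\gtrsim\eta^2\Psi$. Since $d^2\lesssim\Psi$, the second claim follows. ∎

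### A.6 Proof of Lemma 2.3

Let $\lambda^\star=\lambda_{r^\star}(X^\star)$. For $r=r^\star$, Tu et al. [23] prove that, for all $U$,
$$\|UU^\top-X^\star\|^2\ge2(\sqrt2-1)\,\lambda^\star\,\mathrm{Dist}(U,U^\star)^2.$$
Together with $N\ge\mu E^2$, this gives the first claim.

Now consider an SDP with $\gamma>0$. Split $U$ into row blocks $U_1,U_2$ along $\operatorname{range}X^\star\oplus\ker X^\star$. Then $\gamma\|U_2\|^2\le N$.

Suppose the solution is unique. Then $\mathcal A$ is injective on symmetric matrices $W$ supported on the first block, since otherwise $X^\star+\varepsilon W$ would be another solution. So for some $\sigma_1>0$,
$$
\sigma_1\|U_1U_1^\top-X^\star_{11}\|\le\sqrt{N/\rho}+\|\mathcal A\|\big(2\|U_1\|\|U_2\|+\|U_2\|^2\big).
$$
The left side grows quadratically in $\|U_1\|$ and the right side linearly. Hence $U_1$ is bounded on $\{N\le B\}$, and there $\|X_{11}-X^\star_{11}\|^2=O(N)$.

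Write $U_1=X_{11}^{1/2}V$, where $V$ has orthonormal rows. Comparing $U$ with the factor of $X^\star$ whose blocks are $(X_{11}^\star)^{1/2}V$ and $0$ gives
$$
\mathrm{Dist}(U,U^\star)^2\le\|X_{11}^{1/2}-(X^\star_{11})^{1/2}\|^2+\|U_2\|^2\le\frac{\|X_{11}-X_{11}^\star\|^2}{\lambda^\star}+\frac N\gamma .
$$
This proves (G).

If $(\mathcal A^*w)U^\star=0$, then $\mathcal A^*w$ is supported on $\ker X^\star$, where $S^\star\succeq\gamma I$. So $y^\star+\varepsilon w$ is a multiplier for small $\varepsilon$. Uniqueness of the multiplier forces $w=0$, which is (Q). ∎

## B Proofs of the negative results

### B.1 Proof of Theorem 3.4

Let $n=r+r^\star$, let $x$ be the prescribed value of $\|X^\star\|_2$, and let $\lambda=x\sqrt{r^\star/r}$. With diagonal blocks of sizes $r$ and $r^\star$, define
$$
X_0=\operatorname{diag}(\lambda I,0),\qquad X^\star=\operatorname{diag}(0,xI),
$$
$$
S^\star=\operatorname{diag}(\gamma I,0),\qquad S_0=\operatorname{diag}(0,-\ell^\star\lambda I).
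$$

*The instance.* Put $D=X_0-X^\star$, and let $\mathcal A$ be the orthogonal projection onto $D^\perp$. It fixes all off-diagonal blocks, so $a=1$. Impose $\mathcal AX=\mathcal AX^\star$, and take
$$
f(X)=\langle S^\star,X\rangle+\tfrac\mu2\|X-X^\star\|^2+\tfrac{L-\mu}2\|\mathcal A(X-X^\star)\|^2 .
$$
The feasible set is the segment from $X^\star$ to $X_0$, and $f$ increases strictly along it. Thus $X^\star$ is the unique solution. It has the multiplier $y^\star=0$ and the prescribed parameters.

*The fixed point.* Set $y_0=S_0-S^\star-\mu D$. This lies in $D^\perp$, because
$$
\langle y_0,D\rangle=\ell^\star\lambda xr^\star-\gamma\lambda r-2\mu r^\star x^2=0 .
$$
Let $U_0$ have blocks $\sqrt\lambda I$ and $0$. At $(X_0,y_0)$ we have $\hat y=y_0$ and $S=S_0$, and $S_0U_0=0$.

For a perturbation $\Delta$ with blocks $\Delta_1,\Delta_2$, put $J=\operatorname{diag}\big(\sqrt\lambda(\Delta_1+\Delta_1^\top),0\big)$. The second-order term of the subproblem at $U_0$ is
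$$
\tfrac\mu2\|J\|^2+\tfrac{L-\mu+\rho}2\|\mathcal AJ\|^2+(L+\rho-\ell^\star)\,\lambda\,\|\Delta_2\|^2\ \ge\ 0 .
$$
So the constant sequence $(U_0,y_0)$ is a run of Algorithm 1.

If $L+\rho>\ell^\star$, this form is positive definite on perturbations with symmetric $\Delta_1$, since a nonzero $J$ is never a multiple of $D$. By polar decomposition, every $U$ near $U_0$ can be rotated into that slice while staying near $U_0$. Hence $U_0$ is a local minimizer. ∎

### B.2 Proof of Proposition 3.1

**Part 1.** Let $D_s=\operatorname{diag}\big((1-s)I_r,\,s\big)$ and
$$\mathcal C'=\{X:\ X\preceq D_s\text{ for some }s\in[0,1]\}.$$
This set is closed, convex and downward closed. Since $U\mapsto UU^\top$ is convex in the semidefinite order, $\mathcal C$ is convex. It is clearly compact.

Take $Y=\operatorname{diag}(2I_r,\,2r+2)$. For $X\preceq D_s$,
$$
\langle Y-D_1,X\rangle\le2r(1-s)+(2r+1)s\le\langle Y-D_1,D_1\rangle .
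$$
So the solution is the rank-one matrix $D_1$.

Now let $0\preceq X\preceq D_s$ have rank at most $r$, with $\|X-D_0\|\le1/(2r+3)$. The top block forces $s\le1/(2r+3)$. Write $X=D_s^{1/2}VD_s^{1/2}$ with $0\preceq V\preceq I$ and $\operatorname{rank}V\le r$, and let $q=V_{nn}$. Since $\operatorname{tr}V\le r$,
$$
\langle Y-D_0,X\rangle\le(1-s)(r-q)+(2r+2)sq\le r=\langle Y-D_0,D_0\rangle .
$$
Therefore $f(X)\ge f(D_0)+\frac12\|X-D_0\|^2$. Every factor of $D_0$ is thus a non-global local minimum.

**Part 2.** Let $u_j=(\cos\varphi_j,\sin\varphi_j)$ with $\varphi_j=4^{-j}$ for $j\ge1$. Let $\mathcal C$ be the convex hull of the compact set $\{\pm e_1,\pm u_1,\pm u_2,\dots\}$, and let $\mathcal C'=\operatorname{conv}\{uu^\top:u\in\mathcal C\}$. A convex combination of rank-one positive semidefinite matrices has rank one only if they are parallel. So the factor set of $\mathcal C'$ is exactly $\mathcal C$.

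Take $Y=\operatorname{diag}(5,4)$. Since $Y-e_1e_1^\top=4I$ and $\operatorname{tr}X\le1$ on $\mathcal C'$, the solution is $e_1e_1^\top$.

At $u_j$, ProjFGD steps in the direction $(Y-u_ju_j^\top)u_j=\operatorname{diag}(4,3)\,u_j$. The angle of this direction is
$$\arctan\big(\tfrac34\tan\varphi_j\big)\in\big[\tfrac34\varphi_j,\ \varphi_j\big].$$
Among the unit vectors that generate $\mathcal C$, the closest to it in angle is $u_j$. The direction therefore lies in the normal cone of $\mathcal C$ at $u_j$. So $u_j$ is fixed for every step size, and $u_j\to e_1$. ∎
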